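# Passivity-based Attack Detection with Memoryless Authentication and the Minimax Cost of Undetectable Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies output consensus of passive agents whose actuators are attacked and whose outputs are authenticated, without delay or noise, only at events. An attack is called undetectable if it preserves the integral passivity inequality between each commanded input and true output. We prove three results. (i) If one agent is linear and strictly passive with a full-column-rank input matrix, no scheme with a positive minimum inter-event time guarantees exact consensus under all undetectable attacks. (ii) If the outputs are bounded and have a known Lipschitz constant $\sigma$, a switching controller driven by a secret common Poisson clock gives this guarantee almost surely. It does so at every positive rate $\lambda$, for unknown nonlinear passive agents on any strongly connected digraph. (iii) Under the same output bounds, on undirected graphs and with inputs bounded by $\mu$, the least worst-case disagreement energy among self-triggered schemes is asymptotic to $2\sigma V/(\mu\lambda)$ as $\lambda\to0$. Here $V$ is the value of a max-cut semidefinite program. The proposed controller attains this asymptotic value, and event triggering can gain at most a factor of two.

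## I. Introduction

Cryptographic authentication protects the measurements of a cyber-physical system against False Data Injection (FDI). Since it is costly, one would like to use it rarely. For known linear plants, intermittent authentication prevents stealthy sensor attacks from causing unbounded estimation errors [2], [3]. An attacker at the actuator, however, can act continuously between authenticated samples.

Energy-based detectors [4] are attractive in this situation, because an energy inequality can be tested without an accurate model. Purohit and Jain [1] combined a passivity test with event-triggered authentication having a positive minimum inter-event time (MIET). They concluded, from an informal argument and a simulation, that attacks which pass the test fade away and leave consensus intact. Such a property would be the main justification for passivity-based detection, since whatever the detector missed would not matter. It fails for their detector (Section VI-A). We ask whether any scheme has this property, and how much authentication it takes.

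Several works are close to this question. Kim et al. [5] construct actuator attacks that are invisible in periodic samples. The impact of stealthy attacks on a fixed linear loop is quantified in [6]. For a robot survey task, [7] bounds stealthy damage from above in terms of a verification probability. In the absence of attacks, passive agents synchronize under continuous coupling on strongly connected digraphs [8]. Practical synchronization under quantization is treated in [9], sampled coordination of strictly passive agents in [10], and event-triggered consensus in general in [11]. To our knowledge, earlier work neither establishes exact consensus under all passivity-preserving attacks with sampled measurements, nor determines the least impact of these attacks over all schemes of a given rate.

*Main Contributions:*

1. A positive MIET is itself a vulnerability. A small, smooth, undetectable attack on one strictly passive linear agent prevents exact consensus with high probability, even if the scheme is centralized and randomized (Theorem 1).
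2. Secret memoryless events remove this vulnerability at any mean rate. For bounded outputs with a known Lipschitz constant $\sigma$, our controller has no false alarms and synchronizes each strongly connected group of unflagged agents. If a MIET $\tau$ is imposed, the residual error is at most $2\sigma\tau$, however rare the events are (Theorem 2).
3. Under the same output bounds and on undirected graphs, we find the low-rate minimax cost of undetectable attacks. The constant is exact for self-triggered schemes and is within a factor of two for event-triggered ones (Theorem 3).

The design uses several known ideas: energy accounting [12], weighting by a left null vector of the Laplacian [8], and pulses whose length is proportional to the disagreement [13]. It also uses the fact that Poisson samples see time averages [14]. Memoryless defense against stealthy opponents appears in [15].

*Paper Organization:* Section II gives the model and Section III the impossibility result. Section IV presents the detector and controller, and Section V proves their optimality. Sections VI and VII contain examples and conclusions.

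### A. Notations

The Euclidean norm is $|\cdot|$. For a stacked vector $z=(z_1,\dots,z_N)$ with $z_i\in\mathbb R^p$ and a matrix $M\succeq0$, we write $|z|_M^2=z^T(M\otimes I_p)z$. The weight $a_{ij}\ge0$ is positive when agent $i$ hears agent $j\neq i$. The degree is $\deg_i=\sum_ja_{ij}$ and the Laplacian is $L$. We abbreviate "almost surely" to a.s.

### B. Preliminaries

Let $t_0=0$ and $t_{k+1}=t_k+\tau+E_k$, where $\tau\ge0$ and the $E_k$ are independent exponential variables of rate $\lambda$. Put $\chi(t)=1$ on the intervals $(t_k+\tau,t_{k+1}]$ and $\chi(t)=0$ elsewhere. Consider the filtration generated by these events and by variables independent of them. Every nonnegative predictable process $Z$ satisfies the compensation formula [16]
$$\mathbb E\sum_{k\ge1}Z(t_k)=\lambda\,\mathbb E\int_0^\infty\chi Z\,dt.\tag{1}$$

We also use three martingale facts [17].

- A nonnegative supermartingale starting at $1$ ever reaches a level $b$ with probability at most $1/b$.
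- A martingale satisfies $\mathbb E\max_{m\le n}M_m^2\le4\,\mathbb EM_n^2$ (Doob).
- If $B_n\in\mathcal G_{n+1}$ for a filtration $(\mathcal G_n)$, then infinitely many $B_n$ occur a.s. on $\{\sum_n\mathbb P(B_n\mid\mathcal G_n)=\infty\}$ (conditional Borel–Cantelli).

## II. System Modeling and Problem Description

### A. The Agent and Attack Models

There are $N\ge2$ agents,
$$\dot x_i=f_i(x_i,u_i+u_i^a),\qquad y_i=h_i(x_i)\in\mathbb R^p,\tag{2}$$
where $u_i$ is the commanded input and $u_i^a$ is the attack. The following conditions hold throughout.

- **(A1)** Each $f_i$ is locally Lipschitz, each $h_i$ is $C^1$, and solutions exist for all time under locally bounded inputs. There is a $C^1$ storage function $S_i\ge0$ with $\nabla S_i(x)^Tf_i(x,v)\le v^Th_i(x)$.
- **(A2)** Numbers $\beta_i>S_i(x_i(0))$ are known.
- **(A3)** The graph is strongly connected.

An unattacked agent therefore satisfies
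$$W_i(t):=\int_0^tu_i^Ty_i\,ds\ \ge\ -\beta_i\qquad\text{for all }t\ge0.\tag{3}$$

**Definition 1.** An attack is *undetectable* if (3) holds a.s. for every $i$.

Such an attack passes the passivity test even when the true output is available continuously. The test in [1] is instead applied to an observer, and is examined in Section VI-A.

The attacker knows the agents and the scheme. It observes the states, inputs and events up to the present, may use private random coins, and may attack any set of actuators. Sensors, controllers and authenticated messages are trusted. Sections IV and V also use the following assumption. A bound on $\dot y$ is likewise assumed in [1].

**Assumption 1.** Almost surely, $|y_i(t)|\le Y$ and $y_i$ is $\sigma$-Lipschitz for every $i$, where $Y,\sigma>0$ are constants.

### B. Event-based Authentication Schemes

A *scheme* has a random seed $\omega$, hidden from the attacker and independent of its coins. It generates events $0=t_0<t_1<\cdots$, finitely many in each bounded interval. At $t_k$ the controllers adopt a *plan*, which they follow until the next event. A plan is a locally bounded input on $(t_k,\infty)$ that depends measurably on $\omega$ and on the whole history $y|_{[0,t_k]}$.

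- The scheme is *event-triggered* if the occurrence of $\{t_{k+1}\le t\}$ is determined by $\omega$ and $y|_{[0,t]}$. Every scheme considered here is of this kind.
- It is *self-triggered* if $t_{k+1}$ is already determined by $\omega$ and $y|_{[0,t_k]}$. This includes periodic and random clocks.

Centralized schemes and messages of unlimited size are allowed. Let $\mathcal N(t)$ count the events in $(0,t]$. A scheme has *rate at most $\lambda$* if, for every $\lambda'>\lambda$, the probability $\mathbb P(\mathcal N(t)\ge\lambda't)$ tends to zero as $t\to\infty$. The convergence must be uniform over agents and undetectable attacks for which Assumption 1 holds.

### C. The Problem

- **(P1)** Decide whether a scheme with a positive MIET can ensure $y_i-y_j\to0$ under every undetectable attack.
- **(P2)** Design a detector and controller with this property that do not use $f_i$, $h_i$ or $S_i$.
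- **(P3)** Find the least worst-case cost of undetectable attacks at a given rate.

## III. Event Condition and Minimum Inter-Event Time

The answer to (P1) is negative. The attacker provokes events with perturbations of shrinking size, and uses a perturbation of fixed size in the silent period after each event. Random signs keep the controller from draining its energy budget.

**Theorem 1.** *Let agent 1 be linear, $\dot x=Ax+Bv$, $y_1=Cx$, with $B$ of full column rank. Suppose $S_1$ is a positive definite quadratic form and $\dot S_1\le v^Ty_1-c|x|^2$ for some $c>0$. Consider any scheme with $t_{k+1}-t_k\ge\tau>0$. For every $\eta>0$ there is an undetectable attack on agent 1 alone, with $|u_1^a|,|\dot u_1^a|\le\eta$, such that with probability at least $1-\eta$ the difference $y_1-y_2$ neither tends to zero nor is square integrable.*

*Proof.* **The attack.** Put $h=\tau/2$. Choose a nonzero smooth function $a_0$, compactly supported in $(0,h)$, with $\int_0^he^{-At}Ba_0\,dt=0$. This is possible because there are only finitely many linear constraints. The zero-state response $x^0$ to $a_0$ is supported in $(0,h)$. Its output $w_0=Cx^0$ is not identically zero, since otherwise strict passivity would give $x^0\equiv0$ and hence $a_0\equiv0$.

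On the window $I_n=(nh,(n+1)h]$, $n\ge0$, inject $s_n\alpha_na_0(t-nh)$. The $s_n$ are independent uniform signs, and
$$\alpha_n=\begin{cases}\varepsilon,&\text{if }n\ge1\text{ and }I_{n-1}\text{ contains an event},\\ \varepsilon2^{-\mathcal N(nh)},&\text{otherwise.}\end{cases}$$
By the MIET, a window of the first kind contains no event. The windows that do contain events thus have amplitudes $\varepsilon2^{-k}$ with distinct $k$, so their $\alpha_n^2$ sum to at most $2\varepsilon^2$.

We have $y_1=C\bar x+w$, where $\bar x$ is the response to $u_1$ alone from $x_1(0)$, and $w=s_n\alpha_nw_0(\cdot-nh)$ on $I_n$.

**Energy estimates.** The constants $K,K_1,K_2$ below depend only on agent 1 and $a_0$. Substituting $u_1=B^\dagger(\dot{\bar x}-A\bar x)$ and integrating by parts gives, for $t\in I_n$,
$$\Big|\int_{nh}^tu_1^Tw\Big|\le K_1\alpha_n\big(|\bar x(t)|+\|\bar x\|_{L^2(nh,t)}\big).\tag{4}$$
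The term $|\bar x(t)|$ is absent at $t=(n+1)h$. Define
$$g_n=-\alpha_n\int_{I_n}u_1^Tw_0(t-nh)\,dt,\qquad\Lambda_n=s_ng_n-c\int_{I_n}|\bar x|^2dt.$$
With $K=K_1^2/c$, inequality (4) yields
$$\Lambda_n\le s_ng_n-\frac{g_n^2}{K\alpha_n^2}\le\frac{K\alpha_n^2}{4}.\tag{5}$$
Now apply the dissipation inequality to $\bar x$. Absorbing the two terms of (4) into $S_1(\bar x(t))$ and $c\int_{nh}^t|\bar x|^2$ gives
$$-W_1(t)\le S_1(x_1(0))+\sum_{m<n}\Lambda_m+K_2\varepsilon^2,\qquad t\in I_n.\tag{6}$$

Let $b=\beta_1-S_1(x_1(0))>0$. The attacker stops for good at the end of the first window at which $\sum_m\Lambda_m>b/2$. By (5), the overshoot is at most $K\varepsilon^2/4$, and later windows contribute only dissipation. So (6) shows that the attack is undetectable for small $\varepsilon$.

**The attack rarely stops.** We analyze the version that never stops, which agrees with the actual attack until the stopping rule applies. Let $\mathcal G_n$ be generated by $\omega,s_0,\dots,s_{n-1}$. Let $\hat g_n$ be the value of $g_n$ computed from the plan in force at the start of $I_n$, replaced by $0$ if its modulus exceeds $K\alpha_n^2$. Then $\hat g_n$ is $\mathcal G_n$-measurable. Put
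$$\xi_n=s_n\hat g_n-\frac{\hat g_n^2}{K\varepsilon^2}.$$

In a window without events, (5) gives $\Lambda_n\le\xi_n$. This includes the truncated case, where the middle expression in (5) is negative. In any other window, $\Lambda_n\le\xi_n+3K\alpha_n^2$, because $\xi_n\ge-2K\alpha_n^2$. Hence
$$\sum_{m<n}\Lambda_m\le\sum_{m<n}\xi_m+6K\varepsilon^2.$$
Since $\cosh x\le e^{x^2/2}$, the sequence $\exp\big(\tfrac{2}{K\varepsilon^2}\sum_{m<n}\xi_m\big)$ is a supermartingale. If $6K\varepsilon^2\le b/4$, the probability of ever stopping is therefore at most $\exp(-b/(2K\varepsilon^2))$.

**Disagreement persists.** Let $\Delta_n$ be the function $C\bar x-y_2$ on $I_n$ that the plan in force would produce. It is $\mathcal G_n$-measurable. Call $I_n$ *good* if $s_n\int_{I_n}\Delta_n^Tw_0(t-nh)\,dt\ge0$. This has conditional probability at least $1/2$. A good window without events satisfies
$$\int_{I_n}|y_1-y_2|^2dt\ge\alpha_n^2\|w_0\|_{L^2}^2.$$

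Apply the conditional Borel–Cantelli lemma. If there are infinitely many events, then infinitely many windows of the first kind are good. If there are finitely many, then $\alpha_n$ is eventually a positive constant, and infinitely many of the later windows are good. In both cases $\limsup_n\int_{I_n}|y_1-y_2|^2>0$ a.s. Taking $\varepsilon$ small completes the proof. ∎

## IV. Attack Detection, Mitigation and Closed-Loop Consensus

### A. Passivity-Based Attack Detection

All agents share the secret clock of Section I-B, with any $\lambda>0$ and $\tau\ge0$. It is a.s. Zeno-free, and for $\tau=0$ it is a Poisson process. Fix an input bound $\mu>0$ and gains $\gamma_i>0$ with $\gamma_i\deg_i<1$.

Controller $i$ stores a pending correction $q_i\in\mathbb R^p$ and a scalar $\ell_i$, both initially zero. Between events, $\ell_i$ is constant and
$$\dot q_i=-\sigma\frac{q_i}{|q_i|},\qquad u_i=-\mu\frac{q_i}{|q_i|},\tag{7}$$
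with both right sides equal to zero when $q_i=0$. Define
$$z_i=y_i-q_i,\qquad r_i=\gamma_i\sum_ja_{ij}(z_i-z_j),\qquad\hat W_i=\frac{\mu}{2\sigma}\big(\ell_i+|y_i|^2-|z_i|^2\big).\tag{8}$$

At each event $t_k$, $k\ge1$, controller $i$ receives $y_i(t_k)$ and *flags* its agent if $\hat W_i<-\beta_i$. In the *normal mode*, the controllers then exchange the values $z_i$ and update
$$q_i^+=q_i+r_i,\qquad\ell_i^+=\ell_i+|z_i-r_i|^2-|z_i|^2.\tag{9}$$
We take these variables to be right-continuous. If the outputs agree at all events, then $u\equiv0$, so synchronized free motions are left undisturbed.

**Lemma 1.** *As long as $y_i$ is $\sigma$-Lipschitz, $\hat W_i\ge W_i$.*

*Proof.* Both quantities start at zero. Since $z_i^+=z_i-r_i$, the update (9) leaves $\hat W_i$ unchanged. Between events, differentiate $|y_i|^2-|z_i|^2=2y_i^Tq_i-|q_i|^2$ and use (7). Almost everywhere,
$$\dot{\hat W}_i=u_i^Ty_i+\frac\mu\sigma\big(\dot y_i^Tq_i+\sigma|q_i|\big)\ge u_i^Ty_i.\qquad∎$$

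### B. Attack Mitigation

When flags are raised, the network switches to the *defense mode* before performing (9). Flagged agents are removed and use $r_i=0$ from then on. Every other agent keeps only its in-neighbors in its own strongly connected component of the remaining graph.

On an undirected graph this just means dropping flagged neighbors. On a digraph we assume that the topology is known and the flags are announced to all. Degrees only decrease, so $\gamma_i\deg_i<1$ remains true. A link between different components lies on no cycle, so deleting it does not affect later components.

### C. Closed-Loop Consensus

For a strongly connected graph, choose a positive vector $\pi$ with $\pi^TL=0$. Put
$$d_i=\pi_i/\gamma_i,\qquad D=\operatorname{diag}\{d_i\},\qquad F(z)=|z|_D^2-|z-r|_D^2.$$
The update (9) lowers $\sum_id_i\ell_i$ by $F(z(t_k^-))$.

**Lemma 2.** *There is a constant $C_1$, depending only on the graph, $\pi$ and the gains, such that $\max_{i,j}|z_i-z_j|^2+|r|_D^2\le C_1F(z)$.*

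*Proof.* We have $F=\sum_id_i(2z_i^Tr_i-|r_i|^2)$ and
$$2z_i^T(z_i-z_j)=|z_i-z_j|^2+|z_i|^2-|z_j|^2.$$
The last two terms cancel in the weighted sum because $\pi^TL=0$. By Cauchy–Schwarz, $|r_i|^2\le\gamma_i^2\deg_i\sum_ja_{ij}|z_i-z_j|^2$. Hence
$$F(z)\ge\sum_i\pi_i(1-\gamma_i\deg_i)\sum_ja_{ij}|z_i-z_j|^2,$$
and connectivity gives the claim. ∎

**Theorem 2.** *Consider the controller above, with any $\lambda>0$ and $\tau\ge0$, under any attack for which Assumption 1 holds.*

1. *Almost surely, no unattacked agent is flagged. If the attack is undetectable, then a.s. no agent is flagged.*
2. *Almost surely, any two agents in the same strongly connected component of the graph induced by the never-flagged agents satisfy*
$$\limsup_{t\to\infty}|y_i-y_j|\le2\sigma\tau.$$
3. *Let $T\le\infty$ be the time of the first flag. For $\tau=0$ and $\lambda\le1$,*
$$\mathbb E\int_0^T\max_{i,j}|y_i-y_j|^2dt\le C_2/\lambda,$$
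*where $C_2$ depends only on the graph, the gains, $Y$, $\sigma$, $\mu$ and the $\beta_i$.*

For $\tau=0$, all agents therefore reach exact consensus under every undetectable attack satisfying Assumption 1. If the unattacked agents induce a strongly connected graph, they reach exact consensus whether or not the attack is detectable, however many other agents are attacked.

*Proof.* Part 1 follows from (3) and Lemma 1.

For part 2, each final component is created at time zero or at one of at most $N$ events with a flag. Conditionally on the history up to that time, the clock starts afresh and $q,\ell$ have given finite values. The component then runs (7)–(9) on its own graph until one of its agents is flagged. It thus suffices to treat a strongly connected network with arbitrary given $q(0),\ell(0)$, up to its first flag time $T$.

**Disagreement of $z$.** Put $c_0=\sum_id_i(2\sigma\beta_i/\mu+\ell_i(0))$. At an event $0<t_k<T$, every $\hat W_i$ is at least $-\beta_i$. Summing with weights $d_i$ gives
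$$\sum_{m=1}^kF(z(t_m^-))+|z(t_k)|_D^2\le c_0+|y(t_k)|_D^2.\tag{10}$$
The right side is bounded by a constant, and $|q_i|$ does not increase between events. Hence $|q_i|\le Q$ on $[0,T)$, for a constant $Q$ that does not depend on $\lambda$ or on the attack.

The sum of $F(z(t_k^-))$ over $0<t_k\le T$ is also bounded by such a constant. Indeed, (10) controls all terms except the one at $T$, and $z(T^-)$ is bounded. By (1) and Lemma 2, there is a constant $C_3$, independent of $\lambda$ and of the attack, with
$$\mathbb E\int_0^T\chi F(z)\,dt\le\frac{C_3}\lambda,\qquad\bar r^2:=\mathbb E\int_0^T\chi|r|_D^2\,dt\le\frac{C_1C_3}\lambda.\tag{11}$$

**Decay of $q$.** Let $\Psi=\sum_id_i|q_i|^3$. Between events, $\dot\Psi=-3\sigma|q|_D^2$. The Hessian of $|\cdot|^3$ has norm at most $6Q$ on the ball of radius $Q$. By Taylor's formula, an update before $T$ raises $\Psi$ by at most
$$\sum_id_i\big(3|q_i|^2|r_i|+3Q|r_i|^2\big)\le3Q\big(|q|_D|r|_D+|r|_D^2\big).\tag{12}$$
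Put $\theta=\lambda Q/\sigma$ and $\bar q_t^2=\mathbb E\int_0^{t\wedge T}|q|_D^2$, which is finite. Formula (1) and Cauchy–Schwarz give
$$\bar q_t^2\le\frac{\Psi(0)}{3\sigma}+\theta\big(\bar q_t\bar r+\bar r^2\big).$$
Thus $\bar q:=\lim_{t\to\infty}\bar q_t$ is finite. Solving the quadratic inequality shows that
$$\bar q\le(\theta+\sqrt\theta)\,\bar r\qquad\text{when }q(0)=0.\tag{13}$$

By (1), the bounds (12) now have a finite expected sum. So on $\{T=\infty\}$ the upward jumps of $\Psi$ are a.s. summable, and $\Psi$ converges. Its limit is zero because $\int_0^\infty|q|_D^2<\infty$. Hence $q\to0$.

**Disagreement of $y$.** Work on $\{T=\infty\}$ and let $e=y_i-y_j$. Since $y=z+q$, we obtain from (10), (11) and Lemma 2 that a.s.
$$e(t_k)\to0,\qquad\int_0^\infty\chi|e|^2dt<\infty.$$
Suppose that, for some $\eta>0$, we have $|e(t)|\ge2\sigma\tau+2\eta$ at arbitrarily large times $t$. For large such $t$, the last event $t_k\le t$ has $|e(t_k)|<\eta$. As $e$ is $2\sigma$-Lipschitz, $t-t_k>\tau+\eta/(2\sigma)$. Therefore $\chi=1$ and $|e|\ge\eta$ throughout $[t-\eta/(2\sigma),t]$. This contradicts the finiteness of the integral and proves part 2.

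For $\tau=0$ we have $\chi\equiv1$. Part 3 then follows from (11), (13), Lemma 2 and $y=z+q$. ∎

Without attacks, Assumption 1 can be enforced by the choice of the controller parameter $\sigma$.

**Proposition 1.** *Suppose there is no attack and each $S_i$ is radially unbounded. There are $Y$ and $\sigma_0$, independent of $\lambda$ and $\tau$, such that Assumption 1 holds whenever the controller uses $\sigma\ge\sigma_0$.*

*Proof.* On the compact set $\{\sum_id_i(S_i-\beta_i)\le1\}$, inputs bounded by $\mu$ give $|y_i|\le Y$ and $|\dot y_i|\le\sigma_0$ for some $Y,\sigma_0$. Enlarge $\sigma_0$ so that $\sigma_0\ge\mu Y^2\sum_id_i$. While the state is in this set, Lemma 1 applies, no flag is raised, and $\sum_id_i\ell_i\le0$. Therefore
$$\sum_id_i(S_i-\beta_i)\le\sum_id_i\hat W_i\le\frac\mu{2\sigma}|y|_D^2\le\frac12,$$
so the state never leaves the set. ∎

## V. Authentication Rate and Worst-Case Disagreement

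Let the graph be undirected, and fix $Y,\sigma,\mu$ and the $\beta_i$. The *cost* of a scheme is
$$J=\sup\ \mathbb E\int_0^\infty|y|_L^2\,dt.$$
The supremum is over all agents satisfying (A1)–(A2) and all undetectable attacks for which Assumption 1 holds. Define
$$V=\max\{\operatorname{tr}(LX):X\succeq0,\ X_{ii}\le\beta_i\}=\min\Big\{\sum_i\beta_id_i:\operatorname{diag}\{d_i\}\succeq L\Big\}.\tag{14}$$
Both programs are strictly feasible, so their values agree and are attained [18]. For $\beta_i\equiv\beta$, the number $V/(4\beta)$ is the semidefinite relaxation of the maximum cut [19]. Let $d^*$ be a minimizer in (14).

**Theorem 3.** *Consider schemes with $|u_i|\le\mu$ and rate at most $\lambda$.*

1. *The controller of Section IV with $\tau=0$ and $\gamma_i=1/d_i^*$ is such a scheme, is self-triggered, and satisfies*
$$J\le\big(1+\theta+\sqrt\theta\big)^2\,\frac{2\sigma V}{\mu\lambda},\qquad\theta=\frac{\lambda Q}{\sigma},$$
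*where $Q$ does not depend on $\lambda$.*
2. *Every self-triggered scheme has $J\ge2\sigma V/(\mu\lambda)$, and every event-triggered scheme has $J\ge\sigma V/(\mu\lambda)$. These bounds hold even if the agents are known to be $\dot y_i=-y_i+u_i+u_i^a$ with $y_i(0)=0$.*

*In particular, the minimax cost over self-triggered schemes is $(1+O(\sqrt\lambda))\,2\sigma V/(\mu\lambda)$ as $\lambda\to0$.*

### A. Proof of the Upper Bound

The rate condition follows from the law of large numbers. Take $\pi=\mathbf 1$, so that $D=\operatorname{diag}\{d_i^*\}\succeq L$. Each row of the positive semidefinite matrix $D-L$ has a nonzero off-diagonal entry. Its diagonal is therefore positive, which means $\gamma_i\deg_i<1$.

From $D\succeq L$ we get $LD^{-1}L\preceq L$. Since $r=(D^{-1}L\otimes I_p)z$, it follows that
$$|r|_D^2\le|z|_L^2\le2|z|_L^2-|r|_D^2=F(z).$$

Under an undetectable attack, $T=\infty$ and $q\to0$ a.s. Thus $|y|_D^2-|z|_D^2\to0$, and (10) gives $\sum_kF(z(t_k^-))\le c_0=2\sigma V/\mu$. By (1),
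$$\bar r^2\le\mathbb E\int_0^\infty|z|_L^2\,dt\le\frac{2\sigma V}{\mu\lambda}.$$
Finally, $|y|_L\le|z|_L+|q|_D$. Minkowski's inequality and (13) prove part 1. ∎

### B. Proof of the Lower Bound

The attacker holds a small disagreement of random sign, and withdraws it as fast as possible when an event occurs. A small dissipative term in each output makes inputs that are applied without knowing the sign feed the attacker's energy budget.

Put $\nu=1$ for a self-triggered scheme and $\nu=2$ otherwise. We may assume $J<\infty$.

**Parameters.** Write a maximizer in (14) as a finite sum $X=\sum_mx^m(x^m)^T$. Put $p_m=|x^m|_L^2/V$, discard the terms with $p_m=0$, and define *patterns* $v^m=x^m/\sqrt{p_m}$. Then
$$\sum_mp_m=1,\qquad|v^m|_L^2=V,\qquad\sum_mp_m(v_i^m)^2\le\beta_i.$$
Fix a small $\delta>0$ and set
$$\sigma'=(1-\delta)\sigma,\quad\lambda'=\frac\lambda{1-\delta},\quad\kappa=\frac{\delta\sigma}{2\mu},\quad\rho=\frac{\delta\mu\min_i\beta_i}{2\sigma'},\quad\alpha=\frac{2\sigma'(1-\delta)}{\nu\mu(1+\delta)}.$$
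With $g_i^m=\rho+\mu(v_i^m)^2/(2\sigma')$, these choices give
$$\nu\alpha\sum_mp_mg_i^m\le(1-\delta)\beta_i.\tag{15}$$
Let $c_*=\max_{i,m}|v_i^m|/\sigma'$, and choose $K>c_*$ with $(K-c_*)/(K+c_*)\ge1-\delta$. We will let an amplitude $\varepsilon$ tend to zero. Below, $c$ and $C$ denote positive constants independent of $\varepsilon$.

**The outputs.** By injecting $u_i^a=\dot y_i+y_i-u_i$, the attacker can impose any causally chosen Lipschitz output starting at zero. It keeps all coordinates but the first at zero, so we treat $u_i$ and $y_i$ as scalars. It imposes
$$y_i=w_i+\kappa\zeta_i,\qquad\dot\zeta_i=-\zeta_i/\varepsilon+u_i,\qquad\zeta_i(0)=0,$$
where $w_i$ is $\sigma'$-Lipschitz. Since $|\zeta_i|\le\mu\varepsilon$ and $|\dot\zeta_i|\le2\mu$, the output $y_i$ is $\sigma$-Lipschitz. Moreover,
$$W_i\ge R_i-G_i,\qquad R_i(t)=\frac\kappa\varepsilon\int_0^t\zeta_i^2,\qquad G_i(t)=-\int_0^tu_iw_i.\tag{16}$$

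**Rounds.** The signal $w$ consists of consecutive rounds. Round $n$ starts at a time $t^\circ$ with $w=0$, and uses a pattern $v^m$ and a fresh uniform sign $s_n$. Each $w_i$ moves at speed $\sigma'$ to $s_n\varepsilon v_i^m$ and stays there. A retreat begins at the first of the following times:

- (a) the time $t^\circ+K\varepsilon$;
- (b) an event after $t^\circ$;
- (c) a time at which $|G_i(t)-G_i(t^\circ)|=\rho\varepsilon^2$ for some $i$.

During the retreat, each $w_i$ returns to zero at speed $\sigma'$. The round ends $c_*\varepsilon$ after the retreat begins. The integral of $|w_i|$ over the retreat is at most $\varepsilon^2(v_i^m)^2/(2\sigma')$. So throughout the round,
$$|G_i(t)-G_i(t^\circ)|\le\varepsilon^2g_i^m.\tag{17}$$
A round, viewed as a left-open interval, is *hit* if it contains an event. It is *cut* if its retreat is started by (c).

The patterns are used in order, and pattern $m$ is kept until $n_m=\lceil p_m\alpha/\varepsilon^2\rceil$ of its rounds have been hit. Put $H=\alpha/(\lambda'\varepsilon^2)$. The attacker stops at the end of the first round at which one of the following holds:

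- (S1) the time is at least $H$;
- (S2) all patterns are used up;
- (S3) $G_i>(1-\delta/2)\beta_i$ for some $i$.

Call this time $t_e$, and let $w=0$ afterwards. The number of rounds has a deterministic bound. For small $\varepsilon$, Assumption 1 holds, and (17) and (S3) give $G_i\le\beta_i$ at all times. By (16), the attack is undetectable.

**Step 1: $\mathbb ER_i(t_e)\le C$.** Consider a second attack that agrees with the first until $t_e$. After $t_e$, let $w_i$ perform $\lfloor R_i(t_e)/(\mu A_0)\rfloor$ triangular pulses of height $Y/2$ and slope $\sigma'$, where $A_0$ is the area of one pulse. The other $w_j$ stay at zero.

Each pulse raises $G_i$ by at most $\mu A_0$, so this attack is also undetectable by (16). For small $\varepsilon$ it satisfies Assumption 1, and each pulse adds at least $c$ to $\int|y|_L^2$, since $L_{ii}>0$. Thus
$$c\Big(\frac{\mathbb ER_i(t_e)}{\mu A_0}-1\Big)\le J,$$
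which proves the claim. We now return to the first attack.

**Step 2: few rounds are cut.** Let $\Delta G_i$ and $\Delta R_i$ denote increments over a whole round. Within a round,
$$\int_{t^\circ}^tu_iw_i=\zeta_i(t)w_i(t)+\int_{t^\circ}^t\zeta_i\,(w_i/\varepsilon-\dot w_i).$$
The factor $w_i/\varepsilon-\dot w_i$ is bounded by $C$, and the round lasts at most $C\varepsilon$. By Cauchy–Schwarz, the last integral has modulus at most $C\varepsilon\sqrt{\Delta R_i}$. At the end of the round $w_i=0$, so
$$(\Delta G_i)^2\le C\varepsilon^2\Delta R_i.\tag{18}$$

If agent $i$ triggers (c) at time $t$, the same identity shows that $\Delta R_i\ge c\varepsilon^2$ or $|\zeta_i(t)|\ge c\varepsilon$. In the second case, $|\zeta_i|$ stays above $c\varepsilon/2$ for a time proportional to $\varepsilon$ during the retreat, because it is $2\mu$-Lipschitz. So in both cases $\Delta R_i\ge c\varepsilon^2$, after decreasing $c$. By Step 1, the expected number of cut rounds is $O(\varepsilon^{-2})$. The number of hit rounds is at most $\sum_mn_m=O(\varepsilon^{-2})$.

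**Step 3: (S3) is unlikely.** Fix $i$, and let $\mathcal G_n$ be generated by $\omega$ and the signs before round $n$. Let $P_n$ be the value that $\Delta G_i$ would have in round $n$ if $s_n=+1$ and the current plan were followed with no event. Put $P_n=0$ after the attack stops. Then $P_n$ is $\mathcal G_n$-measurable and obeys the bound in (17).

Rule (c) is symmetric under a change of sign. The length of this hypothetical round therefore does not depend on $s_n$, and a round that is not hit has $\Delta G_i=s_nP_n$.

For a self-triggered scheme, the next event time is $\mathcal G_n$-measurable. Round $n$ is hit exactly when that time falls within the hypothetical round, so being hit is $\mathcal G_n$-measurable too. In this case only, redefine $P_n=0$ in hit rounds.

In both cases, (17) gives
$$\Delta G_i\le s_nP_n+\nu\varepsilon^2g_i^m\,\mathbf 1\{\text{round }n\text{ is hit}\}.\tag{19}$$
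The sum $M_n=\sum_{k\le n}s_kP_k$ is a martingale. Using (18) for rounds that are not hit and (17) for the others,
$$\mathbb E\sum_nP_n^2\le C\varepsilon^2\,\mathbb ER_i(t_e)+C\varepsilon^4\sum_mn_m=O(\varepsilon^2).$$
By Doob's inequality, $\max_n|M_n|\to0$ in probability. Summing (19) and using (15), we find that at the end of every round
$$G_i\le\max_n|M_n|+(1-\delta)\beta_i+O(\varepsilon^2).$$
Hence the probability of (S3) tends to zero.

**Step 4: the cost.** If (S2) occurs before $H$, then $\mathcal N(H)\ge\sum_mn_m\ge\lambda'H$. Since $H\to\infty$, the rate condition shows that this has probability tending to zero. Together with Step 3, this gives $\mathbb P(t_e\ge H)\to1$.

By Step 2, hit and cut rounds occupy an expected time $O(\varepsilon^{-1})=o(H)$. The remaining rounds thus occupy an expected time of at least $(1-o(1))H$. During a fraction at least $1-\delta$ of each of them, $w=\pm\varepsilon v^m$. Since $\kappa|\zeta_i|\le\delta\sigma\varepsilon/2$, at those times
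$$|y|_L\ge\varepsilon\big(\sqrt V-C_0\delta\big),\qquad C_0=\tfrac12\sigma\sqrt{N\|L\|}.$$
Letting $\varepsilon\to0$ yields
$$J\ge(1-\delta)\,\frac\alpha{\lambda'}\,\big(\sqrt V-C_0\delta\big)^2.$$
Letting $\delta\to0$ gives $J\ge2\sigma V/(\nu\mu\lambda)$, which is part 2. ∎

## VI. Examples

### A. Passivity Test Across an Observer

The detector of [1] checks $\hat x^T\dot{\hat x}\le u^T\hat y$ for an observer state $\hat x$. Consider the scalar agents $\dot y_i=-iy_i+u_i+u_i^a$, $i=1,2$, with
$$\dot{\hat x}_i=-i\hat x_i+u_i+(\bar y_i-\hat x_i),\qquad\hat y_i=\hat x_i,\qquad u_1=-u_2=\hat x_2-\hat x_1.$$
Here $\bar y_i$ is the latest authenticated sample. Start from $y_i(0)=\hat x_i(0)=1+i$, and inject $u_i^a=i(1+i)-u_i$. Then $y_i=\bar y_i\equiv1+i$ for any event times, and
$$\dot{\hat x}_i=-(1+i)(\hat x_i-1)+u_i.$$

This is a stable positive linear system in the variables $\hat x_i-1$, so $\hat x_i\ge1$. Consequently $\hat x_i\dot{\hat x}_i\le u_i\hat y_i$, and no alarm is ever raised. The attack is bounded, has a bounded derivative, and begins with zero estimation error, as [1] requires. Yet it does not fade, and $y_2-y_1\equiv1$.

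### B. Optimal Gains

On the complete graph with unit weights and $\beta_i\equiv\beta$, we have $V=\beta N^2$ and $\gamma_i=1/N$. This is certified by $D=NI$ and $X=\beta L/(N-1)$. For two agents, the self-triggered minimax cost is therefore asymptotic to $8\sigma\beta/(\mu\lambda)$.

On any undirected graph, the local choice $\gamma_i=1/(2\deg_i)$ gives $D\succeq L$. The proof in Section V-A then applies with $2\sum_i\beta_i\deg_i$ in place of $V$. This number is at most $2V$, as $X=\operatorname{diag}\{\beta_i\}$ shows. It equals $V$ on bipartite graphs with equal budgets, as $X=\beta ss^T$ shows, where $s$ is the sign vector of the bipartition.

## VII. Conclusions

Whether attacks that preserve passivity are harmless to consensus depends on the timing of authentication. With a positive MIET, they can prevent exact consensus already for strictly passive linear agents. With a secret Poisson clock and Assumption 1, they cannot, however low the rate. On undirected graphs, their minimax cost at low rates is inversely proportional to the rate, and a distributed controller attains the optimal self-triggered constant.

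These guarantees concern agreement and do not protect the value agreed upon. The lower bounds concern detectors based on (3), so a detector that exploits an exact model may do better. Delays, sensor noise and attacks on the authenticated links are not treated. The exact constant for event-triggered schemes, which Theorem 3 determines within a factor of two, remains open.
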